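# Backward Search for Local Interleaved Parameterised Multi-Agent Systems: A Short Syntactic Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Felli, Gianola and Montali encode parameterised multi-agent systems as array-based systems and check their safety by backward search. Their main result concerns the interleaved semantics: the search is sound and complete, and it terminates when the goal and the transitions are *local*. We give a shorter, self-contained proof of this result in full. The original termination argument counts the cyclic substructures of first-order models and transfers formulae from one model to another. Ours reads each disjunct of a local formula as a multiset of conjuncts, and needs only Dickson's Lemma and the fact that deleting conjuncts weakens a formula. As a by-product, locality can be dropped for the explicit interleaved encoding of finite-state templates, provided that the goal is an agent formula and that agents matched by no case of an update keep their data.

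## 1 Introduction

A parameterised multi-agent system (PMAS) consists of an environment and an unknown number of agents, each an instance of one of finitely many templates. It is safe if no bad state can be reached, whatever the number of agents and whatever the interpretation of the read-only background relations. Felli, Gianola and Montali [9] translate a PMAS into an array-based system, called an AB-PMAS, and search backwards from a formula describing the bad states. For the interleaved semantics they prove that:

- backward search is sound and complete [9, Theorem 5.3];
- it terminates if the goal and all transition formulae are local [9, Theorem 5.5].

Together these give their decision procedure. In this paper we prove both statements, for the same algorithm and under the same hypotheses, without using any external result.

Section 2 compares our proof with earlier ones, and Section 3 recalls the setting. The whole proof is in Sections 4.1 and 4.2. Section 4.3 gives an extension beyond locality, on which the main proof does not depend. Section 5 concludes.

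**Example scenario.** Suppose that a search over a fleet of drones has produced the formula "two distinct drones are in the corridor". A later formula "three distinct drones exist, two in the corridor and one at the dock" adds nothing, since deleting its third drone gives back the first formula. To see this, we need not know what "in the corridor" means or which relations it mentions. We show that, under locality, redundancy of this kind is enough to stop the search.

## 2 Related Work and Contribution

### 2.1 Parameterised verification

Proving termination of backward search by a well-quasi-order is a classical method [2, 11]. So is applying the order to symbolic constraints rather than to states: see [1] and, for broadcast protocols, [6]. Our argument is an instance of that idea.

For array-based systems, Ghilardi and Ranise [12] derive termination from embeddings between models. The computation of preimages by substitution and the case split on equalities between indexes both come from their framework. The small-model argument in Section 4.1 is the classical one of Bernays and Schönfinkel [3]. We claim none of these techniques as new.

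### 2.2 PMAS verification

The closest work is [9] (see also the conference version [10]). It adapts the locality condition and the termination proof of Calvanese, Ghilardi, Gianola, Montali and Rivkin [4, 5]. Our treatment differs in three respects.

- **In the termination proof.** The proof in [9, Appendix A.2] expands the signature, introduces cyclic structures, and uses the finiteness of their isomorphism types. It assigns to each model a vector of possibly infinite counts, proves a transfer lemma between models, and applies Dickson's Lemma [7]. We keep only the last ingredient, for finite counts. No models are classified or compared, and relation symbols need no special care.

- **In the satisfiability tests.** The proof in [9, Appendix A.1] instantiates quantifiers, eliminates index atoms and array reads, and calls a decision procedure for uninterpreted symbols. This is useful in an implementation, but the theorem needs only a restriction to a small state.

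- **In the scope.** Our termination lemma allows quantified conjuncts, whose truth is not determined by cyclic substructures. This yields the extension in Section 4.3. Decidability alone is to be expected there, given the results on related finite-state models [8]. The point is that the *unmodified* search terminates, although its fixpoint test also ranges over unreachable states holding arbitrary data.

## 3 PMASs as Array-based Systems

Fix a finite many-sorted signature $\Sigma$ of constants and relation symbols over *element sorts*. There is also one *index sort* for each of the finitely many agent templates, carrying only equality. The system has finitely many global variables $\underline x$ of element sorts, which include the state of the environment. It also has finitely many arrays $\underline a$, each mapping an index sort to an element sort.

A **state** gives a nonempty set for each sort, an interpretation of $\Sigma$, and values for $\underline x$ and $\underline a$. Transitions change only $\underline x$ and $\underline a$. States may be required to satisfy a fixed finite set of universal $\Sigma$-axioms, saying for instance that the action constants are distinct and exhaust their sort. Satisfiability, entailment ($\models$) and equivalence refer to these states. Any formula may mention $\underline x$ and $\underline a$, so we display only its index variables.

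We use three kinds of formulae.

- The **initial formula** $\iota$ is $\bigwedge_i x_i=c_i\wedge\bigwedge_i\forall j\,(a_i[j]=d_i)$, where the $c_i$ and $d_i$ are constants.
- A **state formula** is $\exists\underline j\,\psi(\underline j)$, where $\underline j$ are index variables and $\psi$ is quantifier-free.
- A **transition formula** $\hat\tau$ is
$$\exists\underline e\,\big(\gamma(\underline e)\wedge\underline x'=\underline F(\underline e)\wedge\underline a'=\lambda j.\,\underline G(j,\underline e)\big).$$
Here $\underline e$ are index variables, the guard $\gamma$ is quantifier-free, and $\underline F,\underline G$ are nested if-then-else terms with quantifier-free conditions.

An **interleaved AB-PMAS** [9, Section 4.1] is given by an initial formula $\iota$ and a finite disjunction $\tau$ of transition formulae. Sections 4.1 and 4.2 use nothing else about the encoding.

A **goal** is a state formula $\phi_0$. The system is **unsafe** if a finite sequence of $\tau$-steps leads from a state satisfying $\iota$ to one satisfying $\phi_0$, and **safe** otherwise.

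## 4 Verification

The preimage $\mathit{Pre}(\tau,\phi)$ holds in the states that have a $\tau$-successor satisfying $\phi$. It distributes over disjunction in both arguments. Put
$$\phi_{n+1}=\mathit{Pre}(\tau,\phi_n),\qquad B_n=\phi_0\vee\dots\vee\phi_{n-1},\qquad B_0=\bot .$$

**Backward search** [9, Algorithm 1] performs two tests at each stage $n=0,1,2,\dots$

1. If $\phi_n\wedge\neg B_n$ is unsatisfiable, it returns `SAFE`.
2. Otherwise, if $\iota\wedge\phi_n$ is satisfiable, it returns `UNSAFE`.

The search is **sound** if every answer it returns is correct, and **complete** if it returns `UNSAFE` on every unsafe input.

### 4.1 Soundness and Completeness

**Theorem 4.1** ([9, Theorem 5.3]). *For an interleaved AB-PMAS and any goal, every stage of backward search is computable, and the search is sound and complete.*

*Proof.* The preimage of $\exists\underline j\,\psi$ under $\hat\tau$ is $\exists\underline e\,\exists\underline j\,(\gamma\wedge\psi')$, where $\psi'$ results from substituting the updates $\underline F,\underline G$ for the global variables and array reads in $\psi$. Expanding the if-then-else terms by cases makes $\psi'$ an ordinary quantifier-free formula. Since state formulae are closed under disjunction, each $\phi_n$ can be computed as a state formula.

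Both tests therefore concern a formula $\exists\underline j\,\forall\underline y\,\chi$ with $\chi$ quantifier-free. Given a state satisfying it, keep only the witnesses for $\underline j$, one element of each sort, the values of the constants and global variables, and the array entries at the kept indexes. Universal statements survive this restriction, so we obtain a satisfying state of computably bounded size. A finite search thus decides both tests.

By induction, $\phi_n$ holds exactly in the states having an $n$-step path to the goal. Hence an `UNSAFE` answer is correct. If `SAFE` is returned at stage $n$, then $\phi_n\models B_n$. So $B_n$ covers the goal and is closed under preimages. By the earlier tests it contains no initial state, so this answer is correct too.

Finally, if the system is unsafe, then some $\iota\wedge\phi_n$ is satisfiable. The search cannot return `SAFE`, so it returns `UNSAFE` by stage $n$. ∎

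### 4.2 Termination under Locality

Following [9], a formula is **local** if it is equivalent to a finite disjunction of formulae
$$\exists j_1\cdots\exists j_m\,\big(\mathit{Eq}(j_1,\dots,j_m)\wedge\theta_1(j_1)\wedge\dots\wedge\theta_m(j_m)\big),\tag{L}$$
where $\mathit{Eq}$ is a conjunction of equalities and disequalities between index variables and each $\theta_i$ is quantifier-free. A transition formula $\hat\tau$ is **local** if $\mathit{Pre}(\hat\tau,\phi)$ is local whenever $\phi$ is.

We need only two properties of the $\theta_i$. A **label set** $\Theta$ is a set of formulae in one free index variable that is finite up to equivalence and closed under conjunction of formulae of the same index sort. A formula is **$\Theta$-local** if it is equivalent to a finite disjunction of formulae (L) with all $\theta_i\in\Theta$.

**Lemma 4.2.** *Let $\Theta$ be a label set. In every infinite sequence $\phi_0,\phi_1,\dots$ of $\Theta$-local formulae, some $\phi_n$ entails $\phi_0\vee\dots\vee\phi_{n-1}$.*

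*Proof.* Identify equivalent labels of the same sort, so that $\Theta$ is finite. For a finite multiset $u=\{\theta_1,\dots,\theta_m\}$ of labels, let $\langle u\rangle$ be the formula

> there are pairwise distinct $j_1,\dots,j_m$ such that $\theta_1(j_1)\wedge\dots\wedge\theta_m(j_m)$.

Each formula (L) is a disjunction of such formulae: take one disjunct for each way of identifying variables that agrees with $\mathit{Eq}$, and conjoin the labels of identified variables. Write every $\phi_n$ in this form. Deleting conjuncts weakens a formula, so
$$u\subseteq w\quad\text{implies}\quad\langle w\rangle\models\langle u\rangle .$$

Suppose the lemma fails. Then each $\phi_n$ has a disjunct $\langle u_n\rangle$ that does not entail $\phi_0\vee\dots\vee\phi_{n-1}$.

There are $i<n$ with $u_i\subseteq u_n$. This is Dickson's Lemma, whose proof we recall. Any infinite sequence of natural numbers has an infinite nondecreasing subsequence: take a least term, then a least later term, and so on. Apply this successively to the multiplicity of each of the finitely many labels.

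Now $\langle u_n\rangle\models\langle u_i\rangle\models\phi_i$, contradicting the choice of $u_n$. ∎

**Theorem 4.3** ([9, Theorem 5.5]). *Backward search terminates on every interleaved AB-PMAS whose transition formulae and goal are local. It therefore decides safety for these inputs.*

*Proof.* The only terms in one index variable $j$ are $j$ itself, the constants, the global variables and the reads $a[j]$. So there are finitely many atoms in $j$, and the quantifier-free formulae in one index variable form a label set. By induction, every $\phi_n$ is local. Lemma 4.2 gives an $n$ with $\phi_n\models B_n$, so the search stops by stage $n$. By Theorem 4.1, its stages are computable and its answer is correct. ∎

This completes the proof of the main result of [9].

### 4.3 Termination without Locality

We now use the particular shape of the encoding. In [9, Section 4.1], each template has *data arrays* $\underline v$ and an *action array* $\mathit{act}$. Each of its finitely many local states is represented by a tuple of constants, which we call a **code**. The transition formulae, numbered (1)–(5) there, are of two kinds.

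- A **declaration**, (1), (3) or (4), quantifies an acting index $j$ and further indexes $\underline y$. Its guard reads action arrays only at $j$. It assigns constants to some global variables and possibly to $\mathit{act}[j]$, and changes nothing else. When the environment acts alone, $j$ is a dummy variable.

- A **bulk update**, (2) or (5), has no existential index variables. Its listed cases overwrite the data $\underline v[j]$ only when these form a code, and then by a code.

We adopt the convention that an index matched by no listed case keeps its data. This is implicit in [9]: formula (5) lists no case for idle agents, and the catch-all case in Section 6.1.1 there retains the data. Goals obtained from the *agent formulae* of [9] mention no action array.

**Theorem 4.4.** *For the interleaved encoding (1)–(5) of [9], with the convention above, backward search terminates on every goal obtained from an agent formula. Neither the goal nor the transitions need be local.*

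*Proof sketch.* The data of an agent carrying a code can be replaced by constants. The data of any other agent never change, so such agents, when a guard merely observes them, can be quantified inside a label. Lemma 4.2 then applies to a larger label set. Appendix A gives the full proof. ∎

## 5 Conclusions and Future Work

For local interleaved AB-PMASs, termination of backward search follows from the shape of the formulae alone. The same lemma covers non-local guards in the setting of Theorem 4.4. We have not bounded the number of stages, and we make no claim about termination under the concurrent semantics, whose guards contain universal quantifiers.

## A Appendix: Proof of Theorem 4.4

Call an index $y$ **frozen** if $\underline v[y]$ is not a code. This is a quantifier-free condition, written $\mathit{Fr}(y)$. Let $k$ bound the number of index variables in each guard and in the goal. Let $\Theta$ consist of the conjunctions of formulae
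$$\exists y_1\cdots\exists y_r\,\big(\mathit{Fr}(y_1)\wedge\dots\wedge\mathit{Fr}(y_r)\wedge\psi(j,y_1,\dots,y_r)\big),\qquad 0\le r\le k,\tag{F}$$
where $\psi$ is quantifier-free and reads action arrays only at $j$. There are finitely many atoms in $k+1$ index variables, so $\Theta$ is a label set. Taking $r=0$ shows that it contains all quantifier-free formulae in $j$. By Lemma 4.2, it suffices to show that the goal is $\Theta$-local and that preimages preserve $\Theta$-locality.

**Guards and the goal.** Let $\gamma(j,\underline y)$ be quantifier-free, with at most $k$ variables $\underline y$, and let it read action arrays only at $j$. We claim that $\exists\underline y\,\gamma$ is equivalent to a finite disjunction of formulae
$$\theta(j)\wedge\exists\underline z\,\Big(\mathit{Eq}(j,\underline z)\wedge\bigwedge_i\underline v[z_i]=\underline c_i\Big),\tag{G}$$
where $\theta\in\Theta$ and the $\underline c_i$ are codes.

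Split into cases by specifying, for each variable in $\underline y$, either that it is frozen or a code that it carries. Let $\underline z$ be the variables carrying codes, and split further on the equalities among $j,\underline z$. In each case, replace the data of $\underline z$ in $\gamma$ by the corresponding constants. Also replace each index equality involving $\underline z$ by its truth value. This value is determined, since a frozen index cannot equal one carrying a code.

What remains of $\gamma$ mentions only $j$ and the frozen variables. Quantifying the latter, together with their conditions $\mathit{Fr}$, gives a formula $\theta(j)$ of the form (F). This proves the claim. Applied with a dummy variable $j$, it shows that the goal is $\Theta$-local.

Now let $\chi$ be a formula (L) with labels $\theta_i\in\Theta$. Write $\theta_i'$ for the result of substituting the updates of a transition in $\theta_i$.

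**Declarations.** The preimage of $\chi$ is
$$\exists j\,\exists j_1\cdots\exists j_m\,\Big(\big(\exists\underline y\,\gamma(j,\underline y)\big)\wedge\mathit{Eq}(j_1,\dots,j_m)\wedge\bigwedge_i\theta_i'\Big).$$
The formula $\theta_i'$ can depend on $j$ only through the test $j_i=j$ in the update of $\mathit{act}[j_i]$. Split on these tests. In each case, $\theta_i'$ is $\theta_i$ with some global variables, and possibly $\mathit{act}[j_i]$, replaced by constants. So it belongs to $\Theta$. Rewriting the guard by (G) now gives a $\Theta$-local formula.

**Bulk updates.** An index is frozen after a bulk update exactly when it was frozen before, and in that case its data are unchanged. So, when substituting in (F), we may leave the conditions $\mathit{Fr}(y_i)$ and the reads $\underline v[y_i]$ as they are. Only the global variables and the reads at $j$ are replaced, by terms involving no index other than $j$. After expanding the if-then-else terms, the result again has the form (F). Hence each $\theta_i'$ is equivalent to a member of $\Theta$. The guard involves only global variables, so it is a label on a dummy index variable. The preimage of $\chi$ is therefore $\Theta$-local.

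By induction every $\phi_n$ is $\Theta$-local, and Lemma 4.2 gives termination. ∎
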